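\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eop}{\hfill$\square$\medskip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\icr}{icr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\codim}{codim}
\DeclareMathOperator{\val}{val}

\begin{document}

\title{On the cones for which the value function of a conic linear programming problem can be nowhere lower semicontinuous}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Z\u{a}linescu constructed a conic linear programming problem in a Hilbert space whose value function is proper, but is lower semicontinuous at no point of its domain. We determine all pairs of closed convex cones in Banach spaces, $P$ for the variable and $Q$ for the constraint, that admit such a problem. They are the pairs for which $\dim P\geq2$ and $Q-Q$ is not closed, or $\dim P=\infty$ and $Q-Q$ has infinite codimension. For every other pair, in particular when $Q$ is the positive cone of a Banach lattice, each proper value function is subdifferentiable on a dense subset of its domain. In separable spaces we also determine the pairs that admit an injective operator for which the primal and dual problems are both solvable, with a positive duality gap, at every nonzero feasible right-hand side.
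\end{abstract}

\section{Introduction}

Let $X$, $Y$ be real Banach spaces and let $P\subset X$, $Q\subset Y$ be closed convex cones. A continuous linear operator $A:X\to Y$ and a functional $c^*\in X^*$ determine, for each $b\in Y$, the problem

\medskip
(P$_b$) \ minimize \ $\la x,c^*\ra$ \ s.t. \ $x\in P$, \ $Ax-b\in Q$,

\medskip\noindent whose dual is

\medskip
(D$_b$) \ maximize \ $\la b,y^*\ra$ \ s.t. \ $y^*\in Q^+$, \ $c^*-A^*y^*\in P^+$.

\medskip\noindent
The value function is $v(b):=\val(\mathrm{P}_b)$. Where $v$ is finite, its lower semicontinuity means that there is no duality gap, and its subdifferentiability means that, in addition, the dual problem has an optimal solution.

Gretsky, Ostroy and Zame \cite[Lem.~1]{GOZ} claimed that every proper value function is lower semicontinuous. Z\u{a}linescu \cite{Za} refuted this. His strongest counterexample, \cite[Examp.~5]{Za}, has $X=Y$ a Hilbert space, $P$ a copy of $(\ell_2)_+$ and $Q=\{0\}$; there $v$ is proper, but is lower semicontinuous at no point of its domain. The dual problem in that example is infeasible, so the gap is infinite. Two questions arise. For which cones can such a total failure occur? Can the failure be almost as complete when both problems have optimal solutions?

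Theorem \ref{t-main} answers the first question for all pairs $(P,Q)$. A proper value function that is nowhere lower semicontinuous on its domain exists if and only if at least one of the following conditions holds:

\medskip
(C1) \ $\dim P\geq2$ and $Q-Q$ is not closed;

\smallskip
(C2) \ $\dim P=\infty$ and $Q-Q$ has infinite codimension in $Y$.

\medskip\noindent
There is no intermediate behaviour: for all other pairs, every proper value function is subdifferentiable on a dense subset of its domain. This gives a valid substitute for \cite[Lem.~1]{GOZ} in Banach lattices. Theorem \ref{t-gap} answers the second question affirmatively and identifies the cones, for separable spaces and injective operators. It applies to the cones of \cite[Examp.~5]{Za}.

For given $A$ and $c^*$ there are many criteria for strong duality. Interiority conditions, which go back to Kretschmer \cite{Kr}, are collected in \cite[Prop.~2]{Zb}, and characterizations of closedness type are given in \cite{KKM}. Our conditions involve the cones only. The closest positive results we know are the convex versions of the Namioka--Klee theorem \cite{Bo,BF}, which treat increasing convex functions at interior points of the domain, and the Br\o ndsted--Rockafellar theorem \cite{BR}, which treats lower semicontinuous convex functions. Theorem \ref{t-seg} below needs neither interior points nor lower semicontinuity.

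Section 2 contains two lemmas on the space $Q-Q$, and Section 3 deals with increasing convex functions. The two classifications are proved in Sections 4 and 5. The examples in Section 6 show that two variables suffice for a total failure, and that the dense set mentioned above can be meagre.

\smallskip
We use the notation of \cite{Za}. Thus $P^+$ is the positive dual cone, $\icr$ is the intrinsic core, $\dom f:=\{y\mid f(y)<\infty\}$, and $\overline f$ is the lower semicontinuous (l.s.c.) envelope of $f$. The function $f$ is proper if $\dom f\neq\emptyset$ and $f>-\infty$; it is l.s.c.\ at $y$ exactly when $\overline f(y)=f(y)$. We write $y\leq y'$ for $y'-y\in Q$, and ``increasing'' refers to this preorder. The closed unit ball of $Y$ is $B_Y$. Throughout,
\[
Z:=Q-Q,\qquad \dim P:=\dim(P-P),
\]
and codimension is meant algebraically.

The function $v$ is convex, positively homogeneous and increasing, and $\dom v=A(P)-Q$. The feasible set of (D$_b$) does not depend on $b$, so we speak simply of the feasibility of (D). We shall use the following standard facts; see \cite[Sect.~1 and Prop.~1]{Zb}:
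\begin{align}
\text{(D) is feasible}\ &\Rightarrow\ v\text{ is proper and }\val(\mathrm{D}_b)=\overline v(b)\text{ for all }b\in Y,\label{e-feas}\\
\text{(D) is infeasible}\ &\Rightarrow\ \overline v=-\infty\text{ on }\cl(\dom v).\label{e-infeas}
\end{align}

\section{Some properties of the span of a closed convex cone}

Set $K:=(Q\cap B_Y)-(Q\cap B_Y)$. This set is bounded, convex and symmetric, and $Z=\bigcup_{n\geq1}nK$. We also need the linear space $\widetilde Z:=\bigcup_{n\geq1}n\cl K$. The first lemma collects classical consequences of the open mapping theorem.

\begin{lemma}\label{l-span}
\emph{(i)} If $Z$ is closed, there is $\kappa>0$ such that for each $z\in Z$ there is $q\in Q$ with $z+q\in Q$ and $\|q\|\leq\kappa\|z\|$.

\emph{(ii)} If $\codim Z<\infty$, then $Z$ is closed.

\emph{(iii)} If $\codim Z=\infty$, then $\codim\widetilde Z=\infty$.
\end{lemma}

Proof. The Minkowski functional $|\cdot|$ of $K$ is a norm on $Z$, and $\|z\|\leq2|z|$. This norm is complete. Indeed, if $|z_n|<2^{-n}$, write $z_n=q_n-q_n'$ with $q_n,q'_n\in Q\cap2^{-n}B_Y$. As $Q$ is closed, $\sum_{k>n}z_k\in2^{-n}K$ for all $n\geq0$, and so $\sum z_n$ converges in $(Z,|\cdot|)$.

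If $Z$ is closed, the two norms are equivalent on $Z$, which gives (i).

For a finite-dimensional subspace $F\subset Y$, consider the continuous operator $T:(Z,|\cdot|)\times F\to Y$, $T(z,u):=z+u$. If $Y=Z\oplus F$, then $T$ is an isomorphism, which gives (ii). If $Y=\widetilde Z+F$, then $Y=\bigcup_n n\cl T(K\times B_F)$. By Baire's theorem, the symmetric convex set $\cl T(K\times B_F)$ is a neighborhood of $0$. An almost open continuous operator on a Banach space is onto, so $Y=Z+F$. This proves (iii). \eop

The next lemma is a variant of known results on disjoint operator ranges, due to von Neumann and Shevchik; see \cite{JL} for these and their extensions. Obtaining independence with respect to bounded coefficients by rapid scaling is also a known device; cf.\ \cite{LL}. We prove the precise form we need.

\begin{lemma}\label{l-ind}
Assume that $\codim Z=\infty$ and let $(y_n)_{n\geq1}\subset Y$. Then there are $u_n\in Y$ and $\varepsilon_n\in{}]0,4^{-n}]$ such that $\|u_n-y_n\|<1/n$, $\sum_n\varepsilon_n\|u_n\|\leq1$ and
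\begin{equation}\label{e-ind}
\Big[t=(t_n)\in\ell_\infty,\ \ \sum\nolimits_{n\geq1}t_n\varepsilon_nu_n\in Z\Big]\ \Rightarrow\ t=0.
\end{equation}
\end{lemma}

Proof. A proper linear subspace has empty interior. By Lemma \ref{l-span}(iii), we can therefore choose successively $u_n\notin\widetilde Z+\spn\{u_1,\dots,u_{n-1}\}$ with $\|u_n-y_n\|<1/n$.

We now define $\varepsilon_n$ and $d_n>0$ by induction. Choose $\varepsilon_n\in{}]0,4^{-n}]$ with
\[
\varepsilon_n\|u_n\|\leq2^{-n}\min\{1,d_1,\dots,d_{n-1}\},
\]
and let $d_n$ be the distance between $\cl K$ and the compact set
\[
S_n:=\Big\{\sum\nolimits_{k\leq n}t_k\varepsilon_ku_k\ \Big|\ 1/n\leq\max_{k\leq n}|t_k|\leq1\Big\}.
\]
Since $S_n\cap\widetilde Z=\emptyset$, we have $d_n>0$. By construction, $\sum_{k>n}\varepsilon_k\|u_k\|<d_n$ for every $n\geq1$.

Suppose that $t\neq0$ satisfies the premise of (\ref{e-ind}). After scaling $t$, we may assume that $\|t\|_\infty\leq1$ and that the sum of the series lies in $K$. For large $n$, its $n$th partial sum belongs to $S_n$ and is at distance less than $d_n$ from $K$. This contradicts the definition of $d_n$. \eop

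\section{On the subdifferentiability of increasing convex functions}

The proof of the following lemma combines the series argument behind the Namioka--Klee theorem with the ordering argument of Bishop--Phelps and Ekeland. As in \cite{BB}, the latter is applied only along monotone sequences, so no semicontinuity is required.

\begin{lemma}\label{l-var}
Let $\varphi_k:Q\to\R_+$ $(k\geq1)$ be concave and increasing. Then there are $\overline q\in Q$ and constants $L_k>0$ such that
\[
\forall k\geq1,\ \forall q\in Q:\quad\varphi_k(\overline q+q)-\varphi_k(\overline q)\leq L_k\|q\|.
\]
\end{lemma}

Proof. Concavity and $\varphi_k(0)\geq0$ give $\varphi_k(tq)\geq t\varphi_k(q)$ for $t\in[0,1]$. Each $\varphi_k$ is bounded on $Q\cap B_Y$. Otherwise there would be $r_n\in Q\cap B_Y$ with $\varphi_k(r_n)\geq4^n$, and $r:=\sum2^{-n}r_n\in Q$ would satisfy $\varphi_k(r)\geq\varphi_k(2^{-n}r_n)\geq2^n$ for all $n$. These two facts give $M_k>0$ with $\varphi_k(q)\leq M_k(1+\|q\|)$ on $Q$. Hence
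\[
\varphi:=\sum\nolimits_{k\geq1}2^{-k}M_k^{-1}\varphi_k
\]
is increasing, and $0\leq\varphi(q)\leq1+\|q\|$. For $q\in Q$ set
\[
S(q):=\{q'\in q+Q\mid\varphi(q')-\varphi(q)\geq2\|q'-q\|\}.
\]
Then $q\in S(q)$, and $S(q')\subset S(q)$ whenever $q'\in S(q)$. For $q\in S(0)$ we have $2\|q\|\leq1+\|q\|$, so $\varphi\leq2$ on $S(0)$.

Starting from $q_0:=0$, choose $q_{n+1}\in S(q_n)$ with $\varphi(q_{n+1})\geq\sup_{S(q_n)}\varphi-2^{-n}$. Then $\sum\|q_{n+1}-q_n\|\leq1$, so $(q_n)$ converges to some $\overline q$. Since $Q$ is closed, $\overline q\in q_m+Q$ for all $m$. Therefore
\[
\varphi(\overline q)\geq\varphi(q_m)\geq\varphi(q_n)+2\|q_m-q_n\|\qquad(m\geq n).
\]
Letting $m\to\infty$, we get $\overline q\in S(q_n)$ for every $n$.

If $q'\in S(\overline q)$, then $q'\in S(q_n)$, and so $\varphi(q')\leq\varphi(q_{n+1})+2^{-n}\leq\varphi(\overline q)+2^{-n}$ for all $n$. This forces $q'=\overline q$. Consequently, $\varphi(\overline q+q)-\varphi(\overline q)\leq2\|q\|$ for all $q\in Q$. The increments $\varphi_k(\overline q+q)-\varphi_k(\overline q)$ are all nonnegative, so the conclusion holds with $L_k:=2^{k+1}M_k$. \eop

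In finite dimensions, a convex function is well behaved along any segment leading to the relative interior of its domain \cite[Ths.~7.5, 23.4]{Ro}. The next theorem provides such segments even when the domain has empty intrinsic core.

\begin{theorem}\label{t-seg}
Assume that $Z$ is closed and let $\pi:Y\to Y/Z$ be the quotient map. Let $f:Y\to\R\cup\{\infty\}$ be a proper increasing convex function such that $\pi(\dom f)$ spans a finite-dimensional space. Then for every $b\in\dom f$ there is $\widehat b\in\dom f$ such that the points $b_t:=(1-t)b+t\widehat b$ have the following properties:

\emph{(i)} $\partial f(b_t)\neq\emptyset$ for every rational $t\in{}]0,1]$;

\emph{(ii)} $f$ is l.s.c.\ at $b_t$ for every $t\in{}]0,1]$, and $\lim_{t\to0+}f(b_t)=\overline f(b)\in\R$.

\noindent In particular, $f$ is subdifferentiable on a dense subset of $\dom f$. If $Z=Y$, one can take $\widehat b\leq b$.
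\end{theorem}

Proof. Set $D:=\dom f$ and $E:=\spn\pi(D)$. Since $f$ is increasing, $D-Q\subset D$. Since $\dim E<\infty$, there is $w\in D$ with $\pi w\in\icr\pi(D)$; if $Z=Y$, take $w:=b$. For $t\in{}]0,1]$, the point $w_t:=(1-t)b+tw$ lies in $D$, and $\pi w_t\in\icr\pi(D)$. The functions
\[
\varphi_t(q):=f(w_t)-f(w_t-tq)\qquad(q\in Q)
\]
are finite, nonnegative, concave and increasing. Apply Lemma \ref{l-var} to those with $t$ rational, obtaining $\overline q$ and constants $L_t$. Set $\widehat b:=w-\overline q\in D$, so that $b_t=w_t-t\overline q$.

(i) Fix a rational $t\in{}]0,1]$ and put $y:=b_t$. For $z\in Z$, take $q$ as in Lemma \ref{l-span}(i). Then $y-q\leq y+z$, whence
\[
f(y)-f(y+z)\leq f(y)-f(y-q)=\varphi_t(\overline q+t^{-1}q)-\varphi_t(\overline q)\leq t^{-1}L_t\kappa\|z\|.
\]
Thus $0$ minimizes $z\mapsto f(y+z)+t^{-1}L_t\kappa\|z\|$ on $Z$. The second term is continuous, so the sum rule gives a subgradient of $f(y+\cdot)|_Z$ at $0$. Extending it, we get $y^*\in Y^*$ with
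\begin{equation}\label{e-slice}
f(y+z)\geq f(y)+\la z,y^*\ra\qquad(z\in Z).
\end{equation}
Consider the convex function
\[
h(\xi):=\inf\{f(y')-\la y',y^*\ra\mid y'\in Y,\ \pi y'=\xi\}\qquad(\xi\in E).
\]
Its domain is $\pi(D)$. By (\ref{e-slice}), it takes the finite value $f(y)-\la y,y^*\ra$ at $\pi y=\pi w_t\in\icr\pi(D)$. A convex function on a finite-dimensional space that is finite at a relative interior point of its domain is proper, and is subdifferentiable there \cite[Ths.~7.2, 23.4]{Ro}. Let $\xi^*\in(Y/Z)^*$ extend an element of $\partial h(\pi y)$. For $y'\in D$,
\[
f(y')-\la y',y^*\ra\geq h(\pi y')\geq f(y)-\la y,y^*\ra+\la\pi(y'-y),\xi^*\ra.
\]
Hence $y^*+\xi^*\circ\pi\in\partial f(y)$.

(ii) By (i), $f$ has a continuous affine minorant, so $\overline f$ is finite on $D$. The functions $t\mapsto f(b_t)$ and $t\mapsto\overline f(b_t)$ are finite and convex on $[0,1]$, hence continuous on $]0,1[$. By (i) they agree at the rational points of $]0,1]$, and therefore on all of $]0,1]$. Finally, convexity gives $\limsup_{t\to0+}\overline f(b_t)\leq\overline f(b)$, and lower semicontinuity gives $\liminf_{t\to0+}\overline f(b_t)\geq\overline f(b)$. \eop

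\begin{corollary}\label{c-gen}
Assume that $Q-Q=Y$, as is the case for the positive cone of a Banach lattice, and that $v$ is proper. Then \emph{(D)} is feasible. Moreover, for each $b\in\dom v$ there is $q\in Q$ such that
\[
\val(\mathrm{P}_{b-tq})=\val(\mathrm{D}_{b-tq})\quad(0<t\leq1),\qquad
\lim_{t\to0+}\val(\mathrm{P}_{b-tq})=\val(\mathrm{D}_b),
\]
and $(\mathrm{D}_{b-tq})$ has optimal solutions for every rational $t\in{}]0,1]$.
\end{corollary}

Proof. Apply Theorem \ref{t-seg} to $v$, put $q:=b-\widehat b$, and use (\ref{e-infeas}) and (\ref{e-feas}). \eop

When $Q$ has interior points, any of them can serve as $q$, by Slater's condition. The corollary shows that a suitable direction of relaxation exists as soon as $Q$ is generating. It covers Kretschmer's example in $L^2[0,1]$, in which $\dom v$ has empty interior and $v$ is unbounded on every nonempty relatively open subset of $\dom v$; see \cite[Prop.~7]{Za} and its proof.

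\section{On the existence of nowhere lower semicontinuous value functions}

\begin{theorem}\label{t-main}
Let $P$ and $Q$ be closed convex cones in the Banach spaces $X$ and $Y$. The following assertions are equivalent:

\emph{(a)} for some $A$ and $c^*$, the function $v$ is proper and is l.s.c.\ at no point of $\dom v$;

\emph{(b)} for some $A$ and $c^*$, the function $v$ is proper and $\{b\mid\partial v(b)\neq\emptyset\}$ is not dense in $\dom v$;

\emph{(c)} \emph{(C1)} or \emph{(C2)} holds.

\noindent Under \emph{(c)}, the data in \emph{(a)} can be chosen so that $(\mathrm{P}_b)$ has optimal solutions for all $b\in\dom v$, with $A$ of rank at most two under \emph{(C1)} and nuclear under \emph{(C2)}. If \emph{(C2)} holds and $Y$ is separable, one can also arrange that $v$ is l.s.c.\ at no point of $Y$.
\end{theorem}

Proof. (a) $\Rightarrow$ (b) holds because a function is l.s.c.\ wherever it is subdifferentiable.

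\smallskip
(b) $\Rightarrow$ (c). Assume that (c) fails and that $v$ is proper. We show that $v$ is subdifferentiable on a dense subset of $\dom v$.

If $\dim P\geq2$, then $Z$ is closed, and $\dim P<\infty$ or $\codim Z<\infty$. In both cases $\pi(\dom v)=\pi(A(P))$ spans a finite-dimensional space, and Theorem \ref{t-seg} applies.

If $\dim P\leq1$, write $P=Ip$, where $p\in X$ and $I$ is $\R_+$ or $\R$. Set $\gamma:=\la p,c^*\ra$. If $\gamma=0$, then $0\in\partial v(b)$ for all $b\in\dom v$. Let $\gamma\neq0$; we claim that $v$ is l.s.c. Take $y_n\to y$ with $v(y_n)\leq s\in\R$, and choose $t_n\in I$ with
\[
t_nAp-y_n\in Q,\qquad\gamma t_n\leq s+1/n.
\]
If $(t_n)$ were unbounded, dividing by $|t_n|$ and passing to a subsequence would give $\sigma\in I\cap\{-1,1\}$ with $\sigma Ap\in Q$ and $\gamma\sigma\leq0$. Then $\gamma\sigma<0$, so $v(0)=-\infty$, a contradiction. Hence $(t_n)$ has a cluster point $t\in I$. The point $tp$ is feasible for (P$_y$), so $v(y)\leq\gamma t\leq s$, which proves the claim. A proper l.s.c.\ convex function on a Banach space is subdifferentiable on a dense subset of its domain \cite{BR}, and this settles the case.

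\smallskip
For (c) $\Rightarrow$ (a), we construct $A$ and $c^*$ such that (D) is infeasible and
\begin{equation}\label{e-const}
\forall x\in X:\quad Ax\in Z\ \Rightarrow\ \la x,c^*\ra=0.
\end{equation}
This suffices. Indeed, two feasible points $x,x'$ of (P$_b$) satisfy $A(x-x')\in Z$, so they have the same cost. Hence every feasible point is optimal and $v$ is proper. By (\ref{e-infeas}), $v$ is l.s.c.\ at no point of $\cl(\dom v)$.

\smallskip
\emph{Assume} (C1). Take $a\in(\cl Z)\setminus Z$ and $q_n,q'_n\in Q$ $(n\geq1)$ with $q_n-q_n'\to a$. Choose $\lambda_n>0$ so small that $q_0:=\sum_{n\geq1}\lambda_n(q_n+q'_n)$ converges; then $q_0\in Q$. If $y^*\in Q^+$ and $\la q_0,y^*\ra\leq0$, then $y^*$ vanishes at all $q_n$ and $q_n'$, and hence at $a$.

Take linearly independent $p_1,p_2\in P$ and $x_1^*,x_2^*\in X^*$ with $\la p_i,x_j^*\ra=\delta_{ij}$. Define
\[
Ax:=\la x,x_1^*\ra q_0+\la x,x_2^*\ra a,\qquad c^*:=-x_2^*.
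\]
Since $q_0\in Z$ and $a\notin Z$, (\ref{e-const}) holds. If $y^*$ were feasible for (D), evaluating $c^*-A^*y^*$ at $p_1$ and $p_2$ would give $\la q_0,y^*\ra\leq0$ and $\la a,y^*\ra\leq-1$. We have just seen that this is impossible.

\smallskip
\emph{Assume} (C2). We first find $x_n\in P$ and $x_n^*\in X^*$ such that
\begin{equation}\label{e-bi}
\|x_n^*\|=1,\qquad\la x_n,x_m^*\ra=\delta_{nm}\qquad(n,m\geq1).
\end{equation}
Take linearly independent unit vectors $p_n\in P$ $(n\geq1)$. Set $G:=\spn\{p_n\mid n\geq1\}$ and $p_0:=\sum_{n\geq1}2^{-n}p_n$. For each $e\in G$ we have $e+sp_0\in P$ for large $s$, because the coefficients of all the $p_n$ are then nonnegative.

Suppose that $e_k\in G$ and $x_k^*$ have been chosen for $k<n$. The space $G\cap\bigcap_{k<n}\ker x_k^*$ is infinite-dimensional, so it contains some $e_n\notin\spn\{p_0,e_1,\dots,e_{n-1}\}$. Choose $x_n^*$ of norm one that vanishes on this span but not at $e_n$, and rescale $e_n$ so that $\la e_n,x_n^*\ra=1$. For $s_n$ large enough, the points $x_n:=e_n+s_np_0$ belong to $P$ and satisfy (\ref{e-bi}).

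Apply Lemma \ref{l-ind}, with $(y_n)$ dense in $Y$ if $Y$ is separable, and with $y_n:=0$ otherwise. In both cases $(u_n)$ has a subsequence tending to $0$, and in the first case $(u_n)$ is dense. Define
\begin{equation}\label{e-A}
Ax:=\sum\nolimits_{n\geq1}\la x,x_n^*\ra\varepsilon_nu_n
\end{equation}
and $c^*:=-\sum_{n\geq1}2^{-n}x_n^*$. The operator $A$ is nuclear, and (\ref{e-const}) follows from (\ref{e-ind}). If $y^*$ were feasible for (D), evaluating $c^*-A^*y^*$ at $x_n$ would give
\[
\la u_n,y^*\ra\leq-2^{-n}/\varepsilon_n\leq-2^n\qquad(n\geq1),
\]
which is impossible along a null subsequence. Finally, $u_n=A(x_n/\varepsilon_n)\in\dom v$, so $\cl(\dom v)=Y$ when $Y$ is separable. \eop

Thus, for equality constraints in an infinite-dimensional space, the phenomenon of \cite[Examp.~5]{Za} occurs for every infinite-dimensional $P$ and for no finite-dimensional $P$. It never occurs when $\codim Z<\infty$, by Lemma \ref{l-span}(ii).

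Completeness is essential in Theorem \ref{t-main}. Let $X=Y$ be the space of finitely supported sequences with the $\ell_2$-norm, and let $P=Q$ be its usual positive cone, so that $Z=Y$. For $Ax:=-(4^{-n}x_n)_n$ and $\la x,c^*\ra:=-\sum2^{-n}x_n$, we get $\dom v=-Q$ and $v(y)=\sum2^ny_n$ there. This function is l.s.c.\ at no point of $-Q$. Other failures of duality in this space are given in \cite{Wa}.

\section{On finite duality gaps at all nonzero right-hand sides}

If (D) is feasible, then both optimal values vanish at $b=0$. We now show that this can be the only point without a gap.

Recall that $P$ is \emph{pointed} if $P\cap(-P)=\{0\}$. A functional $x^*\in X^*$ is \emph{strictly positive} on $P$ if $\la x,x^*\ra>0$ for $x\in P\setminus\{0\}$; the set $\{x\in P\mid\la x,x^*\ra=1\}$ is then called a \emph{base} of $P$. A pointed closed convex cone $P$ in a separable space has such a functional, namely $\sum2^{-n}g_n^*$, where $(g_n^*)$ is $w^*$-dense in $P^+\cap B_{X^*}$.

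The next lemma is close to \cite[Prop.~4.4, Th.~4.8]{CMPX}. Its proof uses two classical theorems. By James's theorem \cite{Ja}, a nonempty bounded closed convex set is weakly compact if every continuous linear functional attains its infimum on it. By the Kadec--Pe\l czy\'nski criterion \cite[Th.~1.5.6]{AK}, a set of unit vectors contains a basic sequence unless its weak closure is weakly compact and does not contain $0$.

\begin{lemma}\label{l-base}
Let $X$ be separable, and let $P\neq\{0\}$ be pointed and have no weakly compact base. Then there are a functional $c_0^*\in X^*$, strictly positive on $P$, and a basic sequence of unit vectors $e_n\in P$ such that $\la e_n,c_0^*\ra\to0$.
\end{lemma}

Proof. Let $C$ be the base defined by a strictly positive $x^*$. If $C$ is unbounded, set $c_0^*:=x^*$. If $C$ is bounded, some $g^*\in X^*$ does not attain its infimum $m$ on $C$; set $c_0^*:=g^*-mx^*$. In both cases $c_0^*$ is strictly positive, and its infimum over the unit vectors of $P$ is $0$; in the second case we use that $\|x\|\geq1/\|x^*\|$ on $C$.

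Take unit vectors $s_n\in P$ with $\la s_n,c_0^*\ra\to0$. The weak closure of $\{s_n\mid n\geq1\}$ lies in $P$. If it is weakly compact, then $c_0^*$ vanishes at one of its points, and that point must be $0$. Hence $\{s_n\mid n\geq1\}$ contains a basic sequence. Its terms are distinct, so $c_0^*$ tends to $0$ along it. \eop

\begin{theorem}\label{t-gap}
Let $P\neq\{0\}$ and $Q$ be closed convex cones in the separable Banach spaces $X$ and $Y$. The following assertions are equivalent:

\emph{(a)} there are an injective nuclear operator $A$ and $c^*\in X^*$ such that $\dom v$ is dense in $Y$ and, for every $b\in\dom v\setminus\{0\}$, each of $(\mathrm{P}_b)$ and $(\mathrm{D}_b)$ has exactly one feasible point and
\[
0<\val(\mathrm{P}_b)-\val(\mathrm{D}_b)<\infty;
\]

\emph{(b)} there are $A$ and $c^*$ such that $P\cap\ker A=\{0\}$, \emph{(D)} is feasible, and $v$ is l.s.c.\ at no point of $\dom v\setminus\{0\}$;

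\emph{(c)} $P$ and $Q$ are pointed, $P$ has no weakly compact base, and $\codim(Q-Q)=\infty$.
\end{theorem}

Proof. (a) $\Rightarrow$ (b) follows from (\ref{e-feas}).

\smallskip
(b) $\Rightarrow$ (c). Let $y^*$ be feasible for (D), and set $c_0^*:=c^*-A^*y^*$. For $x\in P$, $q\in Q$ and $b:=Ax-q$ we have
\[
v(b)-\overline v(b)\leq\la x,c^*\ra-\la b,y^*\ra=\la x,c_0^*\ra+\la q,y^*\ra.
\]
The left-hand side is positive if $b\neq0$. Taking first $q=0$ and then $x=0$, we see that $c_0^*$ is strictly positive on $P$ and $y^*$ is strictly positive on $Q$. So both cones are pointed.

The function $v$ is proper, $\dom v\neq\{0\}$, and $\partial v(b)=\emptyset$ for $b\neq0$. By Theorem \ref{t-main}, (C1) or (C2) holds. In view of Lemma \ref{l-span}(ii), $\codim Z=\infty$ in both cases.

Suppose that $P$ has a weakly compact base $C$. Then $C$ is bounded and $c_0^*$ has a positive minimum on it, so $\la x,c_0^*\ra\geq\delta\|x\|$ on $P$ for some $\delta>0$. Also, each bounded subset of $P$ lies in a weakly compact set of the form $[0,r]C$. Take $b\in\dom v\setminus\{0\}$. There are $b_n\to b$ and feasible points $x_n$ of (P$_{b_n}$) with $\la x_n,c^*\ra\to\overline v(b)\in\R$. Since
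\[
\delta\|x_n\|\leq\la x_n,c^*\ra-\la Ax_n,y^*\ra\leq\la x_n,c^*\ra-\la b_n,y^*\ra,
\]
the sequence $(x_n)$ is bounded, and a subsequence converges weakly to some $x\in P$. As $Q$ is weakly closed, $Ax-b\in Q$. Thus $v(b)\leq\la x,c^*\ra=\overline v(b)$, contradicting (b).

\smallskip
(c) $\Rightarrow$ (a). Take $c_0^*$ and $(e_n)$ from Lemma \ref{l-base}, and let $y_0^*\in Y^*$ be strictly positive on $Q$. Apply Lemma \ref{l-ind} to a sequence $(y_n)$ for which $(y_{2n})$ is dense in $Y$; then $(u_{2n})$ is dense too. Choose a subsequence $(x_n)$ of $(e_n)$ such that
\[
\la x_n,c_0^*\ra\leq\varepsilon_{2n}\qquad(n\geq1),
\]
and let $X_0$ be its closed linear hull.

The coordinate functionals of the normalized basis $(x_n)$ of $X_0$ are uniformly bounded. Let $x_{2n}^*\in X^*$ be a norm-preserving extension of the $n$th one. Let $(x_{2n-1}^*)_{n\geq1}$ be a $w^*$-dense sequence in $X_0^\perp\cap B_{X^*}$. The sequence $(x_n^*)$ is bounded and separates the points of $X$. Indeed, a point annihilated by the odd terms lies in $X_0$, and a point of $X_0$ annihilated by the even terms is $0$.

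Define the nuclear operator $A$ by (\ref{e-A}), and set $c^*:=c_0^*+A^*y_0^*$. By (\ref{e-ind}), $Ax\in Z$ implies $x=0$. Hence $A$ is injective and (P$_b$) has exactly one feasible point for each $b\in\dom v$. Since $Ax_n=\varepsilon_{2n}u_{2n}$, the set $\dom v$ is dense.

Clearly $y_0^*$ is feasible for (D). If $y^*$ is any feasible point of (D), then
\[
0\leq\la x_n,c^*-A^*y^*\ra=\la x_n,c_0^*\ra-\varepsilon_{2n}\la u_{2n},y^*-y_0^*\ra,
\]
and so $\la u_{2n},y^*-y_0^*\ra\leq1$ for all $n$. A continuous linear functional that is bounded above on a dense set is zero. Hence $y^*=y_0^*$.

Finally, let $b=Ax-q\neq0$ with $x\in P$ and $q\in Q$. Then $(x,q)\neq(0,0)$, and
\[
\val(\mathrm{P}_b)-\val(\mathrm{D}_b)=\la x,c^*\ra-\la b,y_0^*\ra=\la x,c_0^*\ra+\la q,y_0^*\ra\in{}]0,\infty[.
\]
This proves (a). \eop

For the data just constructed, $\overline v$ is the continuous linear functional $y_0^*$, and the origin is the only point of $Y$ at which $v$ is l.s.c. The cones of \cite[Examp.~5]{Za} satisfy (c): there $P$ is pointed and contains an orthonormal sequence, so all its bases are unbounded.

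The condition $P\cap\ker A=\{0\}$ cannot be removed from (b). To see this, take data as in (a) for the cone $(\ell_2)_+$, and add a real variable $s$ that enters neither $A$ nor $c^*$. Replacing $(\ell_2)_+$ by $\{(x,s)\in(\ell_2)_+\times\R\mid\|x\|\leq s\}$ does not change $v$, although the new cone has a weakly compact base.

\section{Two examples}

In this section $Y$ is the Hilbert space of square summable sequences $y=(y_n)_{n\geq0}$. The first example is an explicit instance of (C1). It has two variables, which is the least possible number by Theorem \ref{t-main}.

\begin{example}
Let $X:=\R^2$, $P:=\R^2_+$, $Q:=\{y\in Y\mid\forall n\geq1:|y_n|\leq4^{-n}y_0\}$, and
\[
Ax:=(x_1,2^{-1}x_2,2^{-2}x_2,\dots),\qquad\la x,c^*\ra:=-x_2.
\]
Then $v$ is proper and is l.s.c.\ at no point of $Y$.
\end{example}

Proof. The constraints of (P$_b$) are $x\in\R^2_+$ and $|2^{-n}x_2-b_n|\leq4^{-n}(x_1-b_0)$ for $n\geq1$. They force $x_2=\lim2^nb_n$, so $v$ is proper. Fix $s\geq0$. If $b_n=2^{-n}s$ for all large $n$, then $(x_1,s)$ is feasible for large $x_1$, and $v(b)=-s$. Such points $b$ are dense in $Y$, so $\overline v\leq-s$ on $Y$. Hence $\overline v=-\infty$ on $Y$. \eop

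The second example shows that density in Theorems \ref{t-seg} and \ref{t-main} cannot be strengthened to genericity, even for the usual cones of $\ell_2$ and a closed domain.

\begin{example}
Let $X$ be the space of square summable sequences $(x_n)_{n\geq1}$, and let $P$ and $Q$ be the cones of nonnegative sequences in $X$ and $Y$. Put $s_n(x):=\sum_{k=1}^n2^{-k}x_k$, $s(x):=\lim s_n(x)$, and
\[
Ax:=-\big(s(x),2^{-1}s_1(x),2^{-2}s_2(x),\dots\big),\qquad\la x,c^*\ra:=-s(x).
\]
Then $\dom v=-Q$, and for $q\in Q$ one has
\[
v(-q)=-\min\big\{q_0,\ \liminf\nolimits_{n\to\infty}2^nq_n\big\},\qquad\overline v(-q)=-q_0.
\]
The points of $\dom v$ at which $v$ is l.s.c.\ form a meagre subset of $\dom v$.
\end{example}

Proof. Since $A(P)\subset-Q$, we have $\dom v=-Q$. Let $q\in Q$ and let $\mu$ be the minimum in the statement. A point $x\in P$ is feasible for (P$_{-q}$) exactly when $s(x)\leq q_0$ and $s_n(x)\leq2^nq_n$ for all $n\geq1$; in that case $s(x)\leq\mu$. This proves the formula for $v$ if $\mu=0$. If $0<r<\mu$, choose $m\geq1$ with $2^nq_n\geq r$ for $n\geq m$. The sequence whose only nonzero term is $x_m=2^mr$ is feasible and has cost $-r$. Hence $v(-q)=-\mu$.

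It follows that $v(y)\geq y_0$ on $Y$, so $\overline v(-q)\geq-q_0$. Replacing $q_n$ by $2^{-n}q_0$ for $n\geq m$ and letting $m\to\infty$, we get equality.

Therefore, if $v$ is l.s.c.\ at $-q$, then $q$ belongs to $\{q\in Q\mid q_0=0\}$ or to one of the sets $\{q\in Q\mid\forall n\geq m:2^nq_n\geq1/m\}$ with $m\geq1$. These sets are closed. None of them contains a finitely supported sequence with $q_0>0$, and such sequences are dense in $Q$. So each of the sets is nowhere dense in $Q$. \eop

\end{document}
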